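# A geometric construction of higher-order iterations with one Jacobian per step for regular zeros of Lipschitz subanalytic maps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $F$ be a Lipschitz subanalytic map in $\mathbf R^n$ whose Jacobians are uniformly invertible near a zero $\alpha$. The map need not be differentiable at $\alpha$. We construct a deterministic iteration that uses one Jacobian and $m$ values of $F$ per step. It converges locally with R-order at least $m+1$ whenever $F$ has a power series along each ray from $\alpha$, as do compositions of analytic maps, maxima, Euclidean norms and semidefinite projections. For $n\ge(m+3)(m+4)$, no step without memory attains a higher order from the same data, even on quadratic maps. If the expansions along rays are in powers of $r^{1/q}$ with $q$ known, the order is at least $1+m/q$. A related construction, which does not need $q$, makes Broyden's method locally Q-superlinearly convergent at three values of $F$ per step.

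*Keywords:* Newton's method; Nonsmooth equations; Order of convergence; Frozen Jacobian; Broyden's method; Subanalytic maps

## 1. Introduction

Complementarity problems and conic programs lead to systems $F(x)=0$ in which $F$ is Lipschitz but may fail to be differentiable at the solution $\alpha$. We study methods that see $F$ only through its values and Jacobians and that solve only linear systems.

When $F$ is smooth and $F'(\alpha)$ is invertible, Newton's iteration function

$$\phi(x)=x-F'(x)^{-1}F(x) \tag{1}$$

has order two. Keeping the same Jacobian for $m$ corrections gives order $m+1$ [2,3], and quadrature rules give several variants of order three [4–6]. For scalar equations, Chun [1] showed that a reflection turns any iteration function $\phi$ of order two into one of order three:

$$\psi(x)=\bar\phi(x)-F'(x)^{-1}F(\bar\phi(x)),\qquad \bar\phi(x)=2x-\phi(x). \tag{2}$$

For Newton's $\phi$ this is the method of Kou, Li and Wang [7].

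Newton's method survives the loss of differentiability. At a regular zero it is quadratic for strongly semismooth maps [8,9] and has some order greater than one for Lipschitz subanalytic maps [10]. Its higher-order variants do not survive (see Table 1), because the Jacobian at one point near $\alpha$ need not approximate the Jacobian at another.

The same difficulty limits other ways of saving Jacobians. The superlinear convergence theorem for lazy semismooth Newton steps in [11] assumes conditions of Dennis–Moré type. Those for Broyden's method in [12,13] assume differentiability at the solution. Without it, [14] obtains linear convergence for a smoothing Broyden method, and [15] obtains superlinear convergence from an explicitly known nonsmooth structure. The superlinear methods of [16,17] use many subgradients or higher derivatives per step. We know of no earlier method of order above two that uses one Jacobian and a dimension-independent number of values for a general class of black-box maps not differentiable at the zero.

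Our starting point is a feature of (2) that plays no role in the smooth theory. Since $\bar\phi(x)-\alpha\approx2(x-\alpha)$, both evaluation points lie almost on one ray from the zero. A subanalytic map is smooth in polar coordinates around almost every ray. We steer the iterate onto such a ray, without knowing $\alpha$ or the exceptional rays, and keep all evaluations close to it.

For regular zeros of Lipschitz subanalytic maps with power series along rays, this recovers the full smooth order $m+1$ at the same cost per step (Theorem 2.1). That order is maximal for steps without memory in large dimension (Theorem 2.5). For all regular zeros of Lipschitz subanalytic maps, a reflection also produces a locally equivalent equation on which Broyden's method is Q-superlinear (Theorem 2.6).

Several ingredients have precedents. High-order interior-point methods approach a degenerate solution along a smooth path [18]. Polar expansions are used for Newton's method at singular roots [19], and scales larger than the residual are used to identify active constraints [20]. Our choice of direction is a numerical counterpart of lexicographic differentiation [21].

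## 2. Main results

Norms are Euclidean, and "subanalytic" means globally subanalytic. This class contains all semialgebraic maps and all restrictions of analytic maps to compact balls. Let $U\subset\mathbf R^n$ be an open ball about $\alpha$, and let $F:U\to\mathbf R^n$ satisfy $F(\alpha)=0$ and the following conditions.

**(H1)** $F$ is Lipschitz and subanalytic.

**(H2)** Wherever $F'(x)$ exists, it is invertible and $\|F'(x)^{-1}\|\le\kappa$.

Condition (H2) is the usual BD-regularity [9]. Call a positive integer $q$ *admissible* if, for each $w$, the function $s\mapsto F(\alpha+s^qw)$ is the sum of a power series for small $s\ge0$. An admissible $q$ always exists (Lemma 2.2), and $q=1$ is admissible in the standard applications (Example 3.1). A sequence has *R-order at least $p$* if $\|x_k-\alpha\|\le\vartheta^{p^k}$ for some $\vartheta<1$.

We use the following known facts [22,24].

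**(S1)** Sets and functions defined from subanalytic ones by first-order formulas are subanalytic. A subanalytic subset of $\mathbf R^{k-1}\times\mathbf R$ has interior points if each of its fibres over some nonempty open set contains an interval.

**(S2)** (Puiseux's theorem with parameters; [23], [24, §1.8].) Let $H$ be continuous and subanalytic on a neighbourhood of $\mathbf R^n\times\{0\}$ in $\mathbf R^n\times[0,\infty)$. There are an integer $\ell\ge1$ and a finite partition of $\mathbf R^n$ into subanalytic manifolds $P$ such that $H(w,s^\ell)$ extends analytically from $s\ge0$ to a neighbourhood of $P\times\{0\}$ in $P\times\mathbf R$.

**(S3)** If $g$ is subanalytic on $\mathbf R^{k-1}\times\mathbf R$, there is a finite set of exponents such that, for each $u'$, either $g(u',r)=0$ for all small $r>0$, or $g(u',r)\sim cr^\nu$ as $r\to0^+$, with $c\ne0$ and $\nu$ in that set.

**(S4)** A real function on $(0,a)$ obtained by composing subanalytic functions, $\exp$ and $\log$ is monotone on some interval $(0,a')$.

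### 2.1. The construction

Fix $m\ge1$ and an admissible $q$. Given an approximation $x$, a vector $v$ and a number $t>0$, first move away from the zero and set

$$y=x+tv,\qquad J=F'(y),\qquad T(z)=z-J^{-1}F(z).$$

Take the Newton step from $y$. After that, evaluate $F$ only on the ray that issues from the latest approximation and passes through $y$:

$$\begin{aligned}
\phi_1&=T(y),\\
z_j&=\phi_j+\theta_j(y-\phi_j),\\
\phi_{j+1}&=T(z_j)-\omega(\theta_j)(\phi_1-\phi_j),\qquad 1\le j<m,
\end{aligned}\tag{3}$$

where

$$\theta_j=(1+1/q)^q\,t^{(j-1)/q},\qquad \omega(\theta)=\theta\,(q+1-q\theta^{1/q}).$$

The step uses one Jacobian, one factorization and $m$ values of $F$. Note that $\omega(\theta_1)=0$. For $q=1$ we have $\theta_1=2$, so $\phi_2$ is Chun's point (2) computed from $y$.

It remains to choose $v$ and $t$. For $0<\epsilon<1$ put

$$\lambda=(\log(1/\epsilon))^{1/(n+3)},\qquad u_i=e^{-\lambda^i},\qquad v(\epsilon)=(u_1,\dots,u_n),\qquad \delta(\epsilon)=u_{n+1}. \tag{4}$$

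Thus $u_{n+3}=\epsilon$, and

$$u_{i+1}=o(u_i^N)\quad\text{as }\epsilon\to0,\text{ for every fixed }N. \tag{5}$$

Let $\psi(x,\epsilon)$ be the point $\phi_m$ obtained with $v=v(\epsilon)$ and $t=2\epsilon/\delta(\epsilon)$.

**Theorem 2.1.** *Assume (H1) and (H2), let $q$ be admissible, and put $p=1+m/q$ and $\beta=(n+2)/(n+3)$. For all sufficiently small $\epsilon$ and all $x$ with $\|x-\alpha\|\le\epsilon$, the Jacobian $J$ exists, the step is well defined, and*

$$\|\psi(x,\epsilon)-\alpha\|\le\epsilon^+:=\epsilon^{\,p}\exp\big((\log(1/\epsilon))^\beta\big)=\epsilon^{\,p-o(1)}. \tag{6}$$

*For every $x_0\neq\alpha$ sufficiently near $\alpha$, the iteration*

$$\epsilon_0=\|F(x_0)\|^{1/2},\qquad x_{k+1}=\psi(x_k,\epsilon_k),\qquad \epsilon_{k+1}=\epsilon_k^+$$

*converges to $\alpha$ with R-order at least $p$.*

For the proof, define $K(w,s)=s^{-q}F(\alpha+s^qw)$ for $s>0$. Where $K$ is differentiable, differentiation in $w$ and in $s$ gives

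$$F'(\alpha+s^qw)=K_w(w,s),\qquad K_w(w,s)\,w=K(w,s)+\frac sqK_s(w,s). \tag{7}$$

For $0<\delta\le1$, call $v$ *$\delta$-regular* if $K$ is defined and $C^3$ on $\{\|w-v\|<\delta,\ 0<s<\delta\}$, and its derivatives of orders one to three have norm at most $1/\delta$ there. This property persists when $\delta$ decreases.

**Lemma 2.2.** *Under (H1), admissible integers exist. For each admissible $q$ there is an open dense set $\Omega\subset\mathbf R^n$ of full measure, each point of which is $\delta$-regular for some $\delta$. If (H2) also holds, then $\|F(x)\|\ge\|x-\alpha\|/(2\kappa)$ near $\alpha$.*

**Proof.** Apply (S2) to $H(w,r)=F(\alpha+rw)$. The integer $\ell$ is admissible. Let $\Omega$ be the union of the open parts of the partition, and let $q$ be any admissible integer.

Near $(v,0)$, with $v\in\Omega$, there is an analytic expansion

$$F(\alpha+\sigma^{\ell q}w)=\sum_j a_j(w)\sigma^j .$$

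For each real $w$ this is a power series in $\sigma^\ell$, so $a_j=0$ unless $\ell$ divides $j$. The Lipschitz bound gives $a_j=0$ for $j<\ell q$. Hence $K$ extends analytically to a neighbourhood of $(v,0)$, and $v$ is $\delta$-regular for small $\delta$.

For $w\in\Omega$, (7) shows that $F(\alpha+rw)/r\to K_w(w,0)w$ as $r\to0^+$. The matrix $K_w(w,0)$ is a limit of Jacobians, so this vector has norm at least $\|w\|/\kappa$. The maps $w\mapsto F(\alpha+rw)/r$ share one Lipschitz constant. Approximating the unit sphere by finitely many points of $\Omega$ gives the last assertion. □

The next lemma shows that one curve of directions, independent of $F$, eventually avoids the exceptional set.

**Lemma 2.3.** *Under (H1), with $q$ admissible, $v(\epsilon)$ is $\delta(\epsilon)$-regular for all small $\epsilon$.*

**Proof.** Write

$$H_N^k=\{u\in\mathbf R^k:\ 0<u_1<1/N,\ \ 0<u_{i+1}<u_i^N\ \ (1\le i<k)\}.$$

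We claim that if $g\ge0$ is subanalytic on $\mathbf R^k$ and positive on a dense set, then $g(u)>u_k^N$ on $H_N^k$ for some positive integer $N$.

By (S3) there is an integer $N_0\geq1$ such that, for each $u'\in\mathbf R^{k-1}$, either $g(u',r)=0$ for all small $r>0$, or $g(u',r)>r^{N_0}$ for all small $r>0$. By (S1) the first alternative cannot hold on a nonempty open set, because $\{g=0\}$ has no interior points. Therefore the subanalytic function

$$g_1(u')=\sup\{\rho\in[0,1]:\ g(u',r)>r^{N_0}\text{ for }0<r<\rho\}$$

is positive on a dense set.

If $k=1$, then $g_1$ is a positive number and the claim follows. If $k>1$, induction gives $g_1(u')>u_{k-1}^{N_1}$ on $H^{k-1}_{N_1}$. With $N=\max(N_0,N_1)$, each $u\in H_N^k$ satisfies $u_k<g_1(u')$, so $g(u)>u_k^{N_0}\ge u_k^N$. This proves the claim.

Now let $g(v)$ be the supremum of those $\delta$ for which $v$ is $\delta$-regular, or $0$ if there are none. This function is subanalytic by (S1) and positive on $\Omega$. For small $\epsilon$, (5) gives $v(\epsilon)\in H_N^n$, and hence $g(v(\epsilon))>u_n^N>\delta(\epsilon)$. □

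**Lemma 2.4.** *Assume (H2). There are $c,C>0$, depending only on $m,q,\kappa$, with the following property. If $v$ is $\delta$-regular, $\|x-\alpha\|\le\delta t/2$ and $t^{1/q}\le c\,\delta^{2^m}$, then (3) is well defined and*

$$\|\phi_m-\alpha\|\le C\delta^{-2^m}t^{1+m/q}.$$

**Proof.** Put $\tau=t^{1/q}$ and $e_j=\phi_j-\alpha$. Write $y=\alpha+tw$, so that $\|w-v\|\le\delta/2$. Then $J=K_w(w,\tau)$ exists, and (7) gives the exact identity

$$e_1=tJ^{-1}\big(Jw-K(w,\tau)\big)=\frac{t\tau}{q}J^{-1}K_s(w,\tau). \tag{8}$$

Consider a point $z=\alpha+\theta tw+d$ with $0<\theta\le\theta_1$ and $\|d\|<\theta t\delta/2$. Since $\theta^{1/q}\tau\le2\tau<\delta$, Taylor's formula applies to

$$F(z)=\theta t\,K\big(w+d/(\theta t),\ \theta^{1/q}\tau\big).$$

Expanding in the first argument, and using $K_w(w,\theta^{1/q}\tau)=J+O(\tau/\delta)$, we get

$$F(z)=\theta t\,K(w,\theta^{1/q}\tau)+Jd+O\Big(\frac{\tau\|d\|}{\delta}+\frac{\|d\|^2}{\delta\theta t}\Big).$$

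Expanding in the second argument and using (7), we get

$$K(w,\theta^{1/q}\tau)=Jw+\Big(\theta^{1/q}-1-\frac1q\Big)\tau K_s(w,\tau)+O(\tau^2/\delta).$$

Together with (8), these formulas give

$$T(z)-\alpha=\omega(\theta)e_1+O\Big(\frac1\delta\Big[\theta t\tau^2+\tau\|d\|+\frac{\|d\|^2}{\theta t}\Big]\Big). \tag{9}$$

We prove by induction that

$$\|e_j\|\le C_j\,\delta^{1-2^j}\,t\tau^j, \tag{10}$$

where $C_j$ depends only on $j,q,\kappa$. The case $j=1$ follows from (8).

The point $z_j$ has the above form with $\theta=\theta_j=\theta_1\tau^{j-1}$ and $d=(1-\theta_j)e_j$. Since $2\le\theta_1<3$, we have $\|d\|\le2\|e_j\|$ and, for small $c$,

$$\frac{\|d\|}{\theta_jt}\le C_j\delta^{1-2^j}\tau<\frac\delta2 .$$

Thus (9) applies. The correction in (3) subtracts $\omega(\theta_j)(e_1-e_j)$, leaving

$$e_{j+1}=\omega(\theta_j)e_j+O\Big(\frac1\delta\Big[t\tau^{j+1}+\tau\|e_j\|+\frac{\|e_j\|^2}{t\tau^{j-1}}\Big]\Big).$$

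Here $\omega(\theta_1)=0$, and $\omega(\theta_j)=O(\tau)$ for $j\ge2$. By (10), every term on the right is $O(\delta^{1-2^{j+1}}t\tau^{j+1})$. □

**Proof of Theorem 2.1.** By Lemma 2.3 and (5), the hypotheses of Lemma 2.4 hold for small $\epsilon$. Using (5) again,

$$\|\psi(x,\epsilon)-\alpha\|\le2^pC\,u_{n+1}^{-2^m-p}\,\epsilon^p\le\epsilon^p/u_{n+2}=\epsilon^+ .$$

For $x_0$ near $\alpha$, Lemma 2.2 gives $\|x_0-\alpha\|\le\epsilon_0$. The numbers $L_k=\log(1/\epsilon_k)$ satisfy $L_{k+1}=pL_k-L_k^\beta\ge\frac{p+1}2L_k$ when $L_0$ is large. Hence (6) applies at every step and $\|x_k-\alpha\|\le e^{-L_k}$. Finally,

$$L_k=p^kL_0\prod_{i<k}\big(1-L_i^{\beta-1}/p\big).$$

The product has a positive limit because $L_i$ grows geometrically. □

The moving direction (4) serves only to cover every $F$. For any fixed $v\in\Omega$, and hence almost surely for a Gaussian random $v$, one may take $t=\epsilon\log(1/\epsilon)$. Lemma 2.4 then gives the error $O(t^p)$.

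### 2.2. The order $m+1$ cannot be exceeded

A *step without memory* is a Borel rule that receives $(x,\epsilon)$, evaluates $F$ at $m$ points and $F'$ at one point, and returns a point $\hat x$. Both the points and the order of the evaluations may be chosen adaptively.

The proof below uses functions invisible to the evaluations, a standard device in order bounds for smooth equations; see [25,26] for recent results. We give the form needed to match (6), in which the constants may depend arbitrarily on $F$.

**Theorem 2.5.** *Let $n\ge(m+3)(m+4)$. For every step without memory there are a quadratic polynomial map $F$, a zero $\alpha$ with $F'(\alpha)$ invertible, and $c>0$, such that*

$$\|\hat x-\alpha\|\ge c\,\epsilon^{m+1}$$

*for a sequence of inputs with $\|x-\alpha\|\le\epsilon\to0$.*

**Proof.** Let $F(z)=M(z-\alpha)+Q(z-\alpha)$, where $Q$ is homogeneous quadratic, and let $x=\alpha+\epsilon\xi$. Choose $\alpha,\xi,M,Q$ independently and uniformly subject to

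$$\|\alpha\|\le1,\qquad\|\xi\|\le1,\qquad\|M-I\|\le\tfrac12,\qquad\max_{\|h\|=1}\|Q(h)\|\le1 .$$

Then $F(x+h)=\epsilon b+M_1h+Q(h)$, with $b=M\xi+\epsilon Q(\xi)$ and $M_1=M+\epsilon Q'(\xi)$.

As $\epsilon\to0$, the map $(\alpha,\xi,M,Q)\mapsto(x,b,M_1,Q)$ converges in $C^1$, on a compact convex set, to the bi-Lipschitz map with values $(\alpha,M\xi,M,Q)$. So for small $\epsilon$ the law $\mathbb P$ of $(x,b,M_1,Q)$ has uniformly bounded density and support. Consequently $\mathbb P\le C_0\mathbb G$, where $\mathbb G$ is the standard Gaussian law and $C_0$ does not depend on $\epsilon$.

Give a scalar polynomial

$$g(x+h)=\epsilon g_0+\sum_i g_ih_i+\sum_{i\le l}g_{il}h_ih_l$$

the Euclidean norm $\|g\|$ of $(g_0,g_i,g_{il})$. Under $\mathbb G$, given $x$, the components of $F$ are independent standard Gaussian elements of this polynomial space.

Let $y_1,\dots,y_{m+1}$ be the evaluation points in order, and put $y_{m+2}=\hat x$. Let $A_k$ be the affine hull of $x,y_1,\dots,y_k$. Let $W_k$ be the space of scalar polynomials of degree at most two annihilated by the first $k-1$ evaluations.

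Condition, under $\mathbb G$, on $x$ and on the first $k-1$ answers. Then $A_k$ and $W_k$ are fixed. By successive Gaussian conditioning, $F=\bar F+\tilde F$, where $\bar F$ is fixed and the components of $\tilde F$ are independent standard Gaussian elements of $W_k$.

Polynomials of degree at most two on $A_k$ form a space of dimension at most $D=\binom{m+4}2\le n/2$. So there is a $D$-dimensional subspace $Y\subset\mathbf R^n$ orthogonal to $\bar F(A_k)$. Let $\chi_z\in W_k$ represent evaluation at $z$. The elements $\chi_z$ with $z\in A_k$ span a space $X$ of dimension at most $D$. For these $z$, the projection of $F(z)$ on $Y$ is $\Xi\chi_z$, where $\Xi:X\to Y$ is a standard Gaussian matrix.

If $X\neq\{0\}$, the least singular value of $\Xi$ is stochastically at least that of a $D\times D$ Gaussian matrix, which is almost surely positive. Hence there is $\eta>0$, independent of $\epsilon$, such that

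$$\|g\|\,\|F(z)\|\ge\eta\,|g(z)|\qquad(z\in A_k,\ g\in W_k,\ 1\le k\le m+2) \tag{11}$$

fails with $\mathbb G$-probability at most $1/(4C_0)$. With $\mathbb P$-probability at least $1/2$, both (11) and $\|\xi\|\ge1/2$ hold. We work on this event, and write $c$ for positive constants depending only on $\eta$ and $m$.

Put $d_k=\operatorname{dist}(\alpha,A_k)$, so that $\epsilon/2\le d_0\le\epsilon$. Let $l_k$ be an affine function with unit gradient that vanishes on $A_k$ and equals $d_k$ at $\alpha$. Since $x\in A_k$, we have $\|l_k\|=1$ and $\|l_il_k\|\le2$. At the point $z\in A_k$ nearest to $\alpha$,

$$\|F(z)\|\le3d_k,\qquad l_i(z)\ge d_i-d_k\ge0\quad(i<k).$$

Suppose that the Jacobian is evaluated at $y_j$.

- If $k\le j$, then $l_{k-1}\in W_k$, and (11) gives $3d_k\ge\eta(d_{k-1}-d_k)$. Thus $d_k\ge cd_{k-1}$, and in particular $d_j\ge c\epsilon$.
- If $k>j$, then $l_jl_{k-1}\in W_k$, because this product vanishes on $A_{k-1}$ and both factors vanish at $y_j$. So $6d_k\ge\eta(d_j-d_k)(d_{k-1}-d_k)$. Either $d_k\ge d_{k-1}/2$ or $24d_k\ge\eta d_jd_{k-1}$.

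In all cases $d_k\ge c\epsilon d_{k-1}$. Moreover $d_2\ge c\epsilon$. For $j\ge2$ this follows from the first case. For $j=1$ it follows from (11) with the constant function $g=\epsilon$, which lies in $W_2$ and has norm one. Therefore

$$\|\hat x-\alpha\|\ge d_{m+2}\ge c\epsilon^{m+1}.$$

This holds with probability at least $1/2$ for each small $\epsilon$. Taking $\epsilon=1/i$, some choice of $(\alpha,\xi,M,Q)$ belongs to infinitely many of these events. □

Quadratic maps with a simple zero satisfy (H1) and (H2) near it, with $q=1$. Thus, for $n\ge(m+3)(m+4)$, the best exponent in a bound of the form (6) is $m+1$, both for analytic maps and for the whole nonsmooth class with $q=1$.

### 2.3. Superlinear convergence of Broyden's method

For $x\ne\alpha$ near $\alpha$, put $\epsilon=\|F(x)\|$ and $h(\epsilon)=\epsilon\,\delta(\epsilon)^{-2}v(\epsilon)$. Evaluate $F$ at $x+h$ and at the reflection of $x$ through that point, and extrapolate linearly back to $x$:

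$$G(x)=2F(x+h)-F(x+2h),\qquad G(\alpha)=0. \tag{12}$$

One value of $G$ costs three values of $F$, and the formula does not involve $q$.

**Theorem 2.6.** *Under (H1) and (H2), $G$ is Fréchet differentiable at $\alpha$ and $G'(\alpha)$ is invertible. For every $x_0\ne\alpha$ sufficiently near $\alpha$, Broyden's method*

$$s_k=-B_k^{-1}G(x_k),\qquad x_{k+1}=x_k+s_k,\qquad B_{k+1}=B_k+\frac{G(x_{k+1})s_k^T}{\|s_k\|^2},$$

*started with $B_0=F'\big(x_0+h(\|F(x_0)\|)\big)$, is well defined. It either reaches $\alpha$ in finitely many steps or converges with $\|x_{k+1}-\alpha\|/\|x_k-\alpha\|\to0$.*

**Proof.** Fix an admissible $q$. Put $d=x-\alpha$, $t=\epsilon/\delta^2$ and

$$M(\epsilon)=F'(\alpha+h(\epsilon))=K_w(v,t^{1/q}).$$

By (H1) and Lemma 2.2, $\|d\|$ is comparable to $\epsilon$, so $\|d\|/t=O(\delta^2)$. By Lemma 2.3 and Taylor's formula, for $\theta=1,2$,

$$F(x+\theta h)=\theta tK(v,t^{1/q})+M(\epsilon)d+O\Big(\frac{\|d\|^2}{\delta t}+\frac{t^{1+1/q}}{\delta}\Big).$$

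The first term cancels in (12). Using (5), we obtain

$$G(x)=M(\epsilon)d+O(\delta\|d\|),\qquad F'(x+h)=M(\epsilon)+O(\delta). \tag{13}$$

The entries of $M(\epsilon)$ are bounded, and by (S4) they are monotone for small $\epsilon$. So $M(\epsilon)$ has a limit as $\epsilon\to0$, which is invertible by (H2). By (13) this limit is $G'(\alpha)$.

We now adapt the bounded deterioration argument of Broyden, Dennis and Moré [27]. Write $\|\cdot\|_F$ for the Frobenius norm, and put

$$e_k=x_k-\alpha,\qquad\epsilon_k=\|F(x_k)\|,\qquad M_k=M(\epsilon_k),\qquad E_k=B_k-M_k,$$

$$\eta_k=\frac{\|E_ks_k\|}{\|s_k\|},\qquad a_k=\delta(\epsilon_k)+\|M_{k+1}-M_k\|_F .$$

Fix a small $\rho>0$. Suppose that $\|E_k\|_F\le\rho$ and that $x_k$ is near $\alpha$. Then $B_k$ is invertible and

$$M_ke_{k+1}=\big(M_ke_k-G(x_k)\big)-E_ks_k .$$

Since $\|s_k\|\le\|e_k\|+\|e_{k+1}\|$, it follows from (13) that

$$\|e_{k+1}\|\le C\big(\delta(\epsilon_k)+\eta_k\big)\|e_k\|, \tag{14}$$

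with $C$ independent of small $\rho$. For small $\rho$ and $\epsilon_k$ we conclude that $\|e_{k+1}\|\le\|e_k\|/2$, $\epsilon_{k+1}\le\epsilon_k/2$ and $\|s_k\|\ge\|e_k\|/2$.

Assume $x_{k+1}\ne\alpha$. By (13), the vector $r_k=G(x_{k+1})-G(x_k)-M_ks_k$ satisfies $\|r_k\|\le Ca_k\|s_k\|$. The update reads

$$E_{k+1}=E_k\Big(I-\frac{s_ks_k^T}{\|s_k\|^2}\Big)+\frac{r_ks_k^T}{\|s_k\|^2}+M_k-M_{k+1}.$$

Therefore

$$\|E_{k+1}\|_F\le\sqrt{\|E_k\|_F^2-\eta_k^2}+Ca_k\le\|E_k\|_F-\frac{\eta_k^2}{2\rho}+Ca_k. \tag{15}$$

Along any sequence with $\epsilon_{k+1}\le\epsilon_k/2$, the sum $\sum a_k$ is bounded by a quantity that tends to zero with $\epsilon_0$. For the terms $\delta(\epsilon_k)$ this follows from (4), and for the others from the monotonicity of the entries of $M$. Also $E_0\to0$ as $x_0\to\alpha$, by (13).

Induction with (15) now gives $\|E_k\|_F\le\rho$ for all $k$, and then $\sum\eta_k^2<\infty$. Thus $\eta_k\to0$, and (14) completes the proof. □

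## 3. Examples and comparison

**Example 3.1.** Consider the locally Lipschitz subanalytic maps that send every arc given by a power series for small $r\ge0$ to another such arc. This class is closed under composition. It contains analytic maps, $|\cdot|$, $\max$ and $\min$. It contains the Euclidean norm, because the squared norm of a nonzero arc has the form $r^{2k}a(r)$ with $a(0)>0$. By Rellich's theorem on the analytic diagonalization of one-parameter symmetric families [28], it also contains the ordered eigenvalues and the projection on the positive semidefinite cone.

For any $F$ composed of these maps, $q=1$ is admissible. This covers the natural residuals of nonlinear and semidefinite complementarity problems with analytic data. Under (H2), and without strict complementarity, Theorem 2.1 gives order $m+1$. For $m=3$ the fourth-order step is

$$\phi_1=T(y),\qquad\phi_2=T(2y-\phi_1),\qquad\phi_3=T\big(\phi_2+2t(y-\phi_2)\big)-4t(1-t)(\phi_1-\phi_2).$$

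**Example 3.2.** Lemma 2.4 does not use subanalyticity. Let $g$ be of class $C^4$, and consider the Fischer–Burmeister system

$$F_i(x)=x_i+g_i(x)-\sqrt{x_i^2+g_i(x)^2}.$$

If $(\alpha_i,g_i(\alpha))\ne(0,0)$, then $F_i$ is $C^4$ near $\alpha$, so $K_i$ is $C^3$ up to $s=0$ for $q=1$. Otherwise,

$$K_i(w,s)=w_i+b_i-\sqrt{w_i^2+b_i^2},\qquad b_i=\int_0^1g_i'(\alpha+\sigma sw)\,w\,d\sigma ,$$

which is $C^3$ up to $s=0$ when $w_i\ne0$. So the fixed vector $v=(1,\dots,1)$ is $\delta$-regular for some $\delta$. Under (H2), if $\|x-\alpha\|\le\epsilon$ and $t=\epsilon\log(1/\epsilon)$, the step (3) has error $O(t^{m+1})$.

**Example 3.3.** Assume (H1), (H2) and $q=1$. The shift also preserves the fourth order of Jarratt's method [29], which uses one value and two Jacobians:

$$u=J^{-1}F(y),\qquad J_2=F'\big(y-\tfrac23u\big),\qquad\hat x=y-\tfrac12(3J_2-J)^{-1}(3J_2+J)u .$$

Take $y=\alpha+tw$ as in Theorem 2.1, and let $O$ hide fixed powers of $1/\delta$. Multiplying $F$ by $J^{-1}$ does not change the method, so assume $J=I$. Put $b=K_s(w,t)$, $w'=w+2tb$ and $H=J_2-I$. By (7),

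$$u=tw-t^2b=tw'-3t^2b,\qquad y-\tfrac23u=\alpha+\tfrac t3w',\qquad J_2w'=K\big(w',\tfrac t3\big)+\tfrac t3K_s\big(w',\tfrac t3\big).$$

Expand at $(w,t)$. We have $H=O(t)$, the terms in $K_{ss}$ cancel, and

$$Hb=2tK_{ww}(b,b)-\tfrac23tK_{ws}b+O(t^2),\qquad Hw'=-\tfrac43tb+tHb+O(t^3).$$

Hence $Hu=-\tfrac23t^2(2I+3H)b+O(t^4)$, and

$$\hat x-\alpha=t^2b+\tfrac32(2I+3H)^{-1}Hu=O(t^4).$$

Thus (6) holds for this step with $p=4$.

We close by comparing (3) with Newton's method (NM) and with the third-order methods of Weerakoon and Fernando (WF) [4], the midpoint rule (MM) [5], Homeier (HM) [6] and Kou, Li and Wang (KM) [7], all in their usual forms for systems. We also include the classical scheme with $m$ frozen corrections (TS) [2,3]. Let

$$F(a,b)=\big(a,\ \max\{b-a^2,\ 2(b-a^2)\}\big).$$

This map satisfies (H1) and (H2) at the origin, with $q=1$. From $x=(a,\tfrac54a^2)$, with $0<a<1$, one step of each method gives a point $(0,\mu a^2)$. Direct substitution yields the values in Table 1.

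**Table 1.** Exact one-step errors. In the last column $m=2$, $v=(0,1)$ and $t\ge a^2$.

| Method | NM | WF | MM | HM | KM | TS | (3) |
|---|---|---|---|---|---|---|---|
| $\mu$ | $-1$ | $-5/12$ | $-1/4$ | $-1/8$ | $-1/4$ | $-2^{1-m}$ | $0$ |

None of these classical iteration functions has order above two on a neighbourhood of this zero, however many frozen corrections are made. The KM column shows that the reflection alone does not suffice without the shift.

The loss can be greater still. Let $f(x)=x-x^2$ for $x\ge0$ and $f(x)=2x$ for $x<0$. Then WF and HM send a small $x>0$ to $x/3+O(x^2)$ and $x/4+O(x^2)$ respectively. Both converge only linearly, although Newton's method is quadratic.

## 4. Conclusion

At a regular zero of a Lipschitz subanalytic map with power series along rays, one Jacobian and $m$ values give order $m+1$, whether or not the map is differentiable there. In large dimension no step without memory does better. At every regular zero of a Lipschitz subanalytic map, one Jacobian per step suffices for any prescribed order once an admissible $q$ is known, and one Jacobian in total suffices for Q-superlinear convergence.

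These results are local and assume exact arithmetic. The neighbourhoods depend on $F$ and may be extremely small for the universal direction (4), so a fixed or random direction is the natural choice in computation. We have not tested the methods numerically. Whether $1+m/q$ is the best order when $q>1$ is left open.

## References

[1] C. Chun, A geometric construction of iterative functions of order three to solve nonlinear equations, Comput. Math. Appl. 53 (2007) 972–976.

[2] J.F. Traub, Iterative Methods for the Solution of Equations, Prentice-Hall, 1964.

[3] V.E. Shamanskii, A modification of Newton's method, Ukrainian Math. J. 19 (1967) 118–122.

[4] S. Weerakoon, T.G.I. Fernando, A variant of Newton's method with accelerated third-order convergence, Appl. Math. Lett. 13 (2000) 87–93.

[5] M. Frontini, E. Sormani, Some variant of Newton's method with third-order convergence, Appl. Math. Comput. 140 (2003) 419–426.

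[6] H.H.H. Homeier, On Newton-type methods with cubic convergence, J. Comput. Appl. Math. 176 (2005) 425–432.

[7] J. Kou, Y. Li, X. Wang, A modification of Newton method with third-order convergence, Appl. Math. Comput. 181 (2006) 1106–1111.

[8] L. Qi, J. Sun, A nonsmooth version of Newton's method, Math. Program. 58 (1993) 353–367.

[9] L. Qi, Convergence analysis of some algorithms for solving nonsmooth equations, Math. Oper. Res. 18 (1993) 227–244.

[10] J. Bolte, A. Daniilidis, A. Lewis, Tame functions are semismooth, Math. Program. 117 (2009) 5–19.

[11] A. Alphonse, P. Dvurechensky, C. Sirotenko, Skip the Hessian, keep the rates: globalized semismooth Newton with lazy Hessian updates, arXiv:2602.08069.

[12] C.-M. Ip, J. Kyparisis, Local convergence of quasi-Newton methods for B-differentiable equations, Math. Program. 56 (1992) 71–89.

[13] A. Themelis, P. Patrinos, SuperMann: a superlinearly convergent algorithm for finding fixed points of nonexpansive operators, arXiv:1609.06955.

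[14] X. Chen, Superlinear convergence of smoothing quasi-Newton methods for nonsmooth equations, J. Comput. Appl. Math. 80 (1997) 105–126.

[15] D. Sun, J. Han, Newton and quasi-Newton methods for a class of nonsmooth equations and related problems, SIAM J. Optim. 7 (1997) 463–480.

[16] V. Charisopoulos, D. Davis, A superlinearly convergent subgradient method for sharp semismooth problems, arXiv:2201.04611.

[17] B. Gebken, M. Ulbrich, Superlinear convergence in nonsmooth optimization via higher-order cutting-plane models, arXiv:2603.23236.

[18] J. Stoer, M. Wechs, S. Mizuno, High order infeasible-interior-point methods for solving sufficient linear complementarity problems, Math. Oper. Res. 23 (1998) 832–862.

[19] A. Griewank, Starlike domains of convergence for Newton's method at singularities, Numer. Math. 35 (1980) 95–111.

[20] F. Facchinei, A. Fischer, C. Kanzow, On the accurate identification of active constraints, SIAM J. Optim. 9 (1998) 14–32.

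[21] Yu. Nesterov, Lexicographic differentiation of nonsmooth functions, Math. Program. 104 (2005) 669–700.

[22] L. van den Dries, C. Miller, Geometric categories and o-minimal structures, Duke Math. J. 84 (1996) 497–540.

[23] W. Pawłucki, Le théorème de Puiseux pour une application sous-analytique, Bull. Polish Acad. Sci. Math. 32 (1984) 555–560.

[24] G. Valette, On subanalytic geometry, arXiv:2507.23622.

[25] M.J. Colbrook, Adversarial Wronskians: a proof of the Kung–Traub conjecture, arXiv:2610.40660.

[26] R.A. Castro Marín, Proof of the Cordero–Torregrosa conjecture for methods with arbitrary rules and its refinement under paired function and Jacobian evaluations, arXiv:2611.08801.

[27] C.G. Broyden, J.E. Dennis, J.J. Moré, On the local and superlinear convergence of quasi-Newton methods, J. Inst. Math. Appl. 12 (1973) 223–245.

[28] T. Kato, Perturbation Theory for Linear Operators, Springer, 1966.

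[29] P. Jarratt, Some fourth order multipoint iterative methods for solving equations, Math. Comp. 20 (1966) 434–437.
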